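# The Sharp Local Rate of Alternating Nonnegative Least Squares on Random Exactly Factorizable Matrices, and the Gain from Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the local speed of alternating nonnegative least squares (ANLS) depends on the rank for random noise-free data. Let $V=LR$, where $L$ is $m\times r$, $R$ is $r\times n$, and their entries are independent copies of a fixed nonnegative sub-Gaussian variable that vanishes with probability $p\in(0,1)$. If $m,n\ge Cr$, then with probability tending to one as $r\to\infty$, the worst-case convergence factor of ANLS near $(L,R)$ is $1-\Theta(1/r)$ per sweep. If the variable is unbounded and $\min(m,n)/r\to\infty$, we find the leading constant. For rectified Gaussian entries it is $\pi+1/(2\pi-3)$. A rank-dependent over-relaxation improves the local factor to $1-\Omega(1/\sqrt r)$. Conversely, from some nearby starting points, every method that changes one factor at a time and never exceeds the initial objective value needs $\Omega(\sqrt r)$ steps to reduce the error by a fixed factor.

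**Keywords:** nonnegative matrix factorization; alternating nonnegative least squares; over-relaxation; random matrices; local convergence rate

## 1. Introduction

Nonnegative matrix factorization (NMF) [1,2] describes a nonnegative $m\times n$ matrix $V$ as a sum of $r$ nonnegative rank-one parts. It is usually computed from the problem

$$\min\ f(W,H)=\tfrac12\|V-WH\|^2,\qquad W\in\mathbb R_+^{m\times r},\quad H\in\mathbb R_+^{r\times n},\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Alternating nonnegative least squares (ANLS) minimizes over $W$ and $H$ in turn [3,4]. Its accumulation points are stationary [5], but this says nothing about the number of sweeps it needs.

Li and Shi [6] solve the subproblems by a projected Barzilai–Borwein method with a nonmonotone line search. They multiply each step by a relaxation factor $s$, choose $s=1.7$ by experiment, and report several times fewer outer iterations than other ANLS codes. Their synthetic data are described as $V=LR$, with both factors generated by `max(0,randn)`. This raises three questions. How many sweeps does ANLS need on such data? How much can relaxation save? How should $s$ depend on the problem?

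For linear systems, such questions are answered by Young's theory of over-relaxation [7]. Cryer [8] related the projected method to Young's theory on the positive components of the solution. The closest work to ours is that of Oseledets, Rakhuba and Uschmajew [9], who proved Young's formula for unconstrained alternating low-rank optimization. Fält and Giselsson [10] obtained similar rates for relaxed projections when smooth faces are identified in finite time. These analyses rest on linearization. At an exact factorization with zero entries, however, all multipliers vanish, and the iteration is in general not differentiable.

For NMF itself, extrapolation has been studied experimentally [11], and recovery guarantees are known for modified alternating schemes with thresholding [12,13]. Krone and Kubjas [14] studied local uniqueness through infinitesimal rigidity. To our knowledge, the dependence of the ANLS rate on the rank has not been determined for the random data above.

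In this paper, we show that the worst-case local factor of ANLS is $1-\sigma^2$, where $\sigma$ is the sine of an angle between two cones and $0<\sigma\le1/2$. Our main result evaluates $\sigma$ for random factors. Suppose the entries follow a fixed nonnegative sub-Gaussian law with an atom of mass $p\in(0,1)$ at zero. Then $\sigma^2$ has order $1/r$ with high probability as soon as $m,n\ge Cr$. For the ensemble of [6],

$$r\sigma^2\longrightarrow \pi+\frac1{2\pi-3}=3.446\ldots$$

in probability when $r\to\infty$ and $\min(m,n)/r\to\infty$. The slowdown comes from the inequalities: if the zero pattern is held fixed, the corresponding angle stays bounded away from zero.

Near the solution, ANLS therefore needs order $r$ sweeps per digit in the worst case. A factor $s=2-\Theta(r^{-1/2})$ reduces this to order $\sqrt r$. We also prove lower bounds for reducing the error by a fixed factor. The bound has order $r$ for every fixed $s<2$. It has order $\sqrt r$ for every alternating method that stays in the initial level set, whatever its inner solver or line search. All convergence results are local and concern exact data. For the random model, the upper bounds hold from relative error $cr^{-5}$.

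Section 2 introduces the algorithm and the constant $\sigma$. Section 3 relates $\sigma$ to convergence. Section 4 evaluates $\sigma$ for random data and states the main results. Section 5 concludes.

## 2. A Relaxed ANLS Algorithm

We relax the target of each subproblem, as was done for unconstrained matrix completion in [15]. This keeps all iterates nonnegative. It differs from the method of [6], which extrapolates after projecting inside an inner loop.

**Algorithm 1** Relaxed ANLS.

1. Choose $s\in(0,2)$ and $W,H\ge0$.
2. Replace $W$ by a minimizer of $\|sV+(1-s)WH-UH\|$ over $U\ge0$.
3. Replace $H$ by a minimizer of $\|sV+(1-s)WH-WU\|$ over $U\ge0$.
4. Go to step 2.

The choice $s=1$ gives ANLS. Each of steps 2 and 3 is a *half-step*, and together they form a *sweep*. We write $\beta=s-1$. Statements about a $W$-step apply to an $H$-step by transposition.

**Lemma 1.** *Let step 2 replace $W$ by $W^+$, and put $Z=WH-V$ and $Z^+=W^+H-V$. Then*

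$$\langle Z^++\beta Z,(U-W^+)H\rangle\ge0\quad\text{for all }U\ge0,\tag{2}$$

$$\|Z\|^2-\|Z^+\|^2\ge\frac{2-s}{s}\|Z^+-Z\|^2.\tag{3}$$

**Proof.** Inequality (2) is the optimality condition. For (3), take $U=W$ and use $2(Z^++\beta Z)=s(Z+Z^+)-(2-s)(Z-Z^+)$. □

From now on $V=LR$, where $L\ge0$ and $R\ge0$ have rank $r$. For $x\in\mathbb R^{m\times r}$, $y\in\mathbb R^{r\times n}$ and diagonal $D$, put

$$|x|=\|xR\|,\qquad |y|=\|Ly\|,\qquad |D|=\|LDR\|.$$

Let $\mathcal G=\{LDR:D\text{ diagonal}\}$.

**Definition 1.** *A direction $x$ is admissible if $x_{ij}\ge0$ wherever $L_{ij}=0$. A direction $y$ is admissible if $y_{ij}\ge0$ wherever $R_{ij}=0$. Let $\mathcal K_W$ and $\mathcal K_H$ be the cones of admissible directions with $xR\perp\mathcal G$ and $Ly\perp\mathcal G$, respectively. Define*

$$\mu=\max\{-\langle xR,Ly\rangle:\ x\in\mathcal K_W,\ y\in\mathcal K_H,\ |x|,|y|\le1\},\qquad \sigma=\sqrt{1-\mu^2}.$$

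The next lemma shows that $\sigma$ is a quantitative form of the infinitesimal rigidity of [14].

**Lemma 2.** *The constant $\sigma$ is the largest number in $[0,1]$ such that*

$$\|xR+Ly\|\ge\sigma\operatorname{dist}(xR,\mathcal G)\quad\text{for all admissible }x,y.$$

**Proof.** The matrices $LD$ and $D'R$ vanish on the zeros of $L$ and $R$. Hence $x=x_1+LD$ and $y=y_1+D'R$ for some $x_1\in\mathcal K_W$, $y_1\in\mathcal K_H$ and diagonal $D,D'$. Then

$$\|xR+Ly\|^2\ge|x_1|^2+|y_1|^2-2\mu|x_1||y_1|\ge\sigma^2|x_1|^2,$$

and $|x_1|=\operatorname{dist}(xR,\mathcal G)$. If $\mu>0$ and $(\bar x,\bar y)$ attains the maximum in Definition 1, equality holds at $(\bar x,\mu\bar y)$. If $\mu=0$, then $\sigma=1$. □

Algorithm 1 commutes with the rescaling $(W,H)\mapsto(WD,D^{-1}H)$, so we measure the error by

$$d(W,H)=\inf\{|WD-L|+|D^{-1}H-R|:\ D\text{ positive diagonal}\}.$$

Let $\nu$ be the product of the smallest singular values of $L$ and $R$. In the lemmas and proofs of Sections 2 and 3 we divide $L$, $V$ and $W$ by $\nu$, so that $\nu=1$. Then

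$$\|xy\|\le|x||y|,\quad |xD|\le|x||D|,\quad |Dy|\le|D||y|,\quad |DD'|\le|D||D'|,\quad \|D\|\le|D|.\tag{4}$$

In these two sections, $c$ and $C$ denote positive absolute constants.

**Lemma 3.** *Every nonnegative pair with $d(W,H)\le c$ can be written uniquely as*

$$W=(L+x)\Gamma,\qquad H=\Lambda(R+y),$$

*with $x\in\mathcal K_W$, $y\in\mathcal K_H$ and positive diagonal $\Gamma,\Lambda$. Here $(x,\Gamma)$ is a continuous function of $W$ alone, and $(y,\Lambda)$ of $H$ alone. Put $D=\Gamma\Lambda-I$ and $t=|x|+|y|+|D|$. Then $t/C\le d(W,H)\le2t$ and*

$$\|WH-V-(LDR+xR+Ly)\|\le Ct^2.\tag{5}$$

**Proof.** Rescale so that $u=W-L$ and $u'=H-R$ nearly attain the infimum defining $d$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. For diagonal $D_1$, the matrix $x=W(I+D_1)-L$ satisfies $xR\perp\mathcal G$ exactly when

$$LD_1R+\Pi(uD_1R)=-\Pi(uR).$$

By (4), the second term has norm at most $|u||D_1|\le|D_1|/2$. This linear equation therefore has a unique solution, which is continuous in $W$ and satisfies $|D_1|\le2|u|$. Thus $I+D_1$ is positive and $x$ is admissible. Since $xR=(I-\Pi)(uR+uD_1R)$, we have $|x|\le2|u|$.

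The same argument for $H$ gives $D_2$ and $y$. Now $I+D=(I+D_1)^{-1}(I+D_2)^{-1}$, so the Neumann series and (4) give $t\le C(|u|+|u'|)$. Conversely, $(W\Lambda,\Lambda^{-1}H)=((L+x)(I+D),R+y)$ gives $d\le2t$. Finally, the matrix in (5) equals $xDR+LDy+xy+xDy$. □

## 3. Convergence Analysis

Let $(W_k,H_k)$ be the pair after $k$ half-steps. Put $Z_k=W_kH_k-V$, $e_k=\|Z_k\|$ and $d_k=d(W_k,H_k)$. Let $x_k,y_k,D_k,t_k$ be given by Lemma 3.

Of the two numbers $|x_k|$ and $|y_k|$, let $a_k$ be the one for the factor to be updated next, and let $a_{k+1}$ be the other. This notation is consistent because a half-step does not change the coordinate of the fixed factor. Define

$$Q_k=\frac s2e_k^2+\frac{1-\beta}2(a_{k+1}^2-a_k^2).$$

**Lemma 4.** *Let $1\le s<2$ and $t_{k-1}\le c$. Then the $k$th subproblem has a unique solution, $t_k\le Ct_{k-1}$, and*

$$Q_k\le\beta Q_{k-1}+Ct_{k-1}^3,\tag{6}$$

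$$Q_k\ge\tfrac12|D_k|^2+a_{k+1}^2-s\mu a_ka_{k+1}+\beta a_k^2-Ct_k^3.\tag{7}$$

**Proof.** Consider a $W$-step and rescale so that $H=R+y$. By (4), $\|uH\|\ge|u|/2$ for all $u$, which gives uniqueness. By (3) and (5), $|W_k-W_{k-1}|\le4e_{k-1}\le Ct_{k-1}$. Lemma 3 then gives $t_k\le Ct_{k-1}$.

Take $U=\beta W_{k-1}+(1-\beta)L$ in (2). Since $(U-W_k)H=\beta Z_{k-1}-Z_k+(1-\beta)Ly$, we obtain

$$e_k^2\le\beta^2e_{k-1}^2+(1-\beta)\langle Z_k+\beta Z_{k-1},Ly\rangle.\tag{8}$$

For $j=k-1$ and $j=k$, (5) and orthogonality give

$$e_j^2=|D_j|^2+\|x_jR+Ly\|^2+O(t_j^3),\qquad 2\langle Z_j,Ly\rangle\le e_j^2-|x_j|^2+|y|^2+Ct_j^3.$$

Substituting the second relation in (8) proves (6). The first relation and the definition of $\mu$ prove (7). □

The quadratic equation in the next theorem is Young's [7], with the cone constant $\mu$ in place of a spectral radius.

**Theorem 1.** *Suppose $0<\sigma\le1/2$ and $1\le s\le2/(1+\sigma)$. Let $\lambda$ be the larger root of $\lambda^2-s\mu\lambda+s-1=0$. If $d_0\le c\sigma^8\nu$, then*

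$$d_k\le C(k+1)\lambda^kd_0\quad\text{for all }k.$$

*Here $\lambda^2=1-\sigma^2$ for $s=1$, and $\lambda^2=(1-\sigma)/(1+\sigma)$ for $s=2/(1+\sigma)$. The statement remains true with any $\sigma_0\in(0,\sigma]$ in place of $\sigma$ and $\sqrt{1-\sigma_0^2}$ in place of $\mu$.*

**Proof.** The discriminant is $(2-s)^2-s^2\sigma^2\ge0$. The roots satisfy $0\le\lambda_-\le\lambda$, $\beta=\lambda\lambda_-\le\lambda^2$ and $\mu/2\le\lambda\le\mu$. In particular, $\lambda\ge0.4$ and $1-\lambda\ge\sigma^2/2$.

We prove $t_k\le M(k+1)\lambda^kt_0$ by induction, for an absolute constant $M$ and $t_0\le c\sigma^8/M^3$. Suppose this holds for all indices below $k$. Since $(j+1)\lambda^j\le2/\sigma^2$, Lemma 4 applies up to step $k$. For $j\le k$, (6) and (7) give

$$\tfrac12|D_j|^2+(a_{j+1}-\lambda a_j)(a_{j+1}-\lambda_-a_j)\le C\lambda^{2j}\Big(t_0^2+\sum_{i<k}\lambda^{-2i}t_i^3\Big)\le C_1^2\lambda^{2j}t_0^2.\tag{9}$$

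The last step uses $\sum_i(i+1)^3\lambda^i\le6(1-\lambda)^{-4}$, and $C_1$ does not depend on $M$.

If $a_{j+1}>\lambda a_j$, the product in (9) is at least $(a_{j+1}-\lambda a_j)^2$. Hence $a_{j+1}\le\lambda a_j+C_1\lambda^jt_0$ in every case, and $a_j\le C(j+1)\lambda^jt_0$ for $j\le k+1$. Also, (9) gives $|D_k|^2\le2C_1^2\lambda^{2k}t_0^2+4a_ka_{k+1}$. Thus $t_k\le C_2(k+1)\lambda^kt_0$ with $C_2$ independent of $M$, and we take $M=\max(1,C_2)$.

The proof used $\mu$ only as an upper bound in Definition 1, which gives the last assertion. □

For ANLS, this rate cannot be improved, even after discarding a set of starting points of measure zero.

**Theorem 2.** *Suppose $0<\sigma\le1/2$, $s=1$ and $0<\varepsilon<\mu$. Every neighborhood of $(L,R)$ contains a nonempty relatively open set of nonnegative starting points for which $d_0>0$ and $d_k\ge c(\mu-\varepsilon)^kd_0$ for all $k$.*

**Proof.** We may assume $(\mu-\varepsilon)^2>\mu^3$. Put $g_k=-\langle x_kR,Ly_k\rangle$. Consider the starting points with

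$$0<t_0<\tau,\qquad \min(a_0,a_1)>t_0/3,\qquad g_0>(\mu-\varepsilon/2)a_0a_1.$$

They form a relatively open set. It contains $(L+\tau'\bar x,R+\tau'\bar y)$ for small $\tau'>0$, where $(\bar x,\bar y)$ attains the maximum in Definition 1.

By Theorem 1, we can choose $\tau$ so small that all entries of every $x_k$ and $y_k$ are smaller in absolute value than half the least positive entry of $L$ and $R$. In a $W$-step rescaled so that $H=R+y$, we may then take $U=(L+x_k+u)(I+D_k)$ in (2), for $u=\pm x_k$ and for $u=x_{k-1}$. By (4) and (5),

$$\langle x_kR+Ly,uR\rangle\ge-Ct_{k-1}^3.$$

Hence $g_k=a_{k+1}^2+O(t_{k-1}^3)$ and $g_{k-1}\le a_{k-1}a_{k+1}+Ct_{k-1}^3$. It follows that

$$\frac{a_2}{a_1}\ge\mu-\frac\varepsilon2-Ct_0,\qquad \frac{a_{k+1}}{a_k}\ge\frac{a_k}{a_{k-1}}-\frac{Ct_{k-2}^3}{a_{k-1}a_k}\quad(k\ge2).$$

As long as these ratios are at least $\mu-\varepsilon$, we have $a_j\ge(\mu-\varepsilon)^jt_0/3$. By Theorem 1, the error terms then sum to at most

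$$Ct_0\sum_{j\ge0}(j+1)^3\left(\frac{\mu^3}{(\mu-\varepsilon)^2}\right)^j,$$

which is less than $\varepsilon/2$ for small $\tau$. By induction, all the ratios are at least $\mu-\varepsilon$. Lemma 3 completes the proof. □

Call a sequence of real pairs $(W_k,H_k)$ *alternating* if each step changes only one factor. The following bounds do not depend on how the steps are computed.

**Theorem 3.** *Suppose $0<\sigma\le1/2$. There are nonnegative starting points arbitrarily close to $(L,R)$, with $d_0>0$, from which every alternating sequence has the following properties.*

(i) *If $e_j\le Ke_0$ for all $j$, then $d_k\ge d_0/6$ for $k\le1/(16K\sigma)$.*

(ii) *If $\theta>0$ and $e_{j-1}^2-e_j^2\ge\theta\|Z_j-Z_{j-1}\|^2$ for all $j$, then $d_k\ge d_0/6$ for $k\le\theta/(64\sigma^2)$.*

**Proof.** Start from $(L+\tau\bar x,R+\tau\bar y)$ with small $\tau>0$. Then $d_0\le2\tau$ and $e_0\le\tau\sqrt{2-2\mu}+\tau^2\le2\sigma\tau$.

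While $|W-L|$ and $|H-R|$ are at most $1/2$, step $j$ moves its factor by at most $2\|Z_j-Z_{j-1}\|$ in the norm $|\cdot|$. The total movement in $k$ steps is thus at most $4kKe_0$ in case (i). In case (ii), it is at most $2\sqrt{k/\theta}\,e_0$ by the Cauchy–Schwarz inequality. Both bounds are at most $\tau/2$ in the stated ranges, so the factors remain in that neighborhood.

Consequently, $u=W_k-L$ satisfies $|u|\le2\tau$ and $\operatorname{dist}(uR,\mathcal G)\ge\tau/2$. For every diagonal $D$,

$$|W_k(I+D)-L|\ge\max\{\tau/2-2\tau|D|,\ (1-2\tau)|D|-2\tau\}\ge\tau/3.$$

Here the first bound is used when $|D|\le6\tau$, and the second otherwise. Hence $d_k\ge\tau/3$. □

## 4. Synthetic Data

Let the entries of $L$ and $R$ be independent copies of a fixed nonnegative sub-Gaussian variable $\xi$, with $p=\mathbb P(\xi=0)\in(0,1)$. Scaling $\xi$ does not change $\sigma$, so we normalize $\mathbb E\xi=1$. Put

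$$v=\operatorname{Var}\xi,\qquad \kappa=\frac p{1-p},\qquad \chi=\frac\kappa v,\qquad \gamma=2-\chi,\qquad c_\xi=\kappa\Big(v+\frac2\gamma\Big).\tag{10}$$

The Cauchy–Schwarz inequality gives $1\le(1-p)(1+v)$, so $0<\chi\le1$ and $1\le\gamma<2$. In this section, constants may depend on the law of $\xi$.

### 4.1. Sampling Estimates

We write $\ell$ for a row of $L$ and $\rho$ for a column of $R$. The symbol $\hat{\mathbb E}$ denotes the average over the $m$ rows or the $n$ columns. Let $\iota_j$ be the indicator that the $j$th coordinate is zero, and let $\|\varphi\|_2=(\mathbb E\varphi^2)^{1/2}$.

Affine functions of $\ell$ form a space of dimension $r+1$. Each has sub-Gaussian norm at most $C\|\varphi\|_2$ [16, Proposition 2.6.1]. Hölder's inequality with the fourth moment therefore gives

$$\mathbb E|\varphi|\ge c\|\varphi\|_2.\tag{11}$$

**Lemma 5.** *Let $m,n\ge r$ and $\delta=C\sqrt{r/\min(m,n)}$. With probability at least $1-Cre^{-r}$,*

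$$|(\hat{\mathbb E}-\mathbb E)[\iota\varphi\psi]|\le\delta\|\varphi\|_2\|\psi\|_2,\qquad |(\hat{\mathbb E}-\mathbb E)[\iota\varphi_+]|\le\delta\|\varphi\|_2\tag{12}$$

*for both samples, all affine $\varphi,\psi$, and all $\iota\in\{1,\iota_1,\dots,\iota_r\}$.*

**Proof.** Fix $\iota$ and consider the rows. For unit $\varphi,\psi$, the variable $\iota\varphi\psi$ has bounded sub-exponential norm. Bernstein's inequality [16, Theorem 2.8.1] bounds the probability of a deviation $A\sqrt{r/m}$ by $2e^{-cAr}$ for $A\ge1$. Take $A$ large and use a union bound over pairs from a $1/4$-net of size at most $9^{r+1}$. This gives the first estimate.

The process $\varphi\mapsto(\hat{\mathbb E}-\mathbb E)[\iota\varphi_+]$ vanishes at zero, and its increments have sub-Gaussian norm at most $C\|\varphi-\psi\|_2/\sqrt m$. By Dudley's tail bound [16, Theorem 8.1.6], its absolute value on the unit ball is at most $C(\sqrt r+z)/\sqrt m$ with probability at least $1-2e^{-z^2}$. Take $z=\sqrt r$, and then a union bound over $\iota$ and the two samples. □

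Put $\Sigma=vI+\mathbf1\mathbf1^T$. On the event (12),

$$(1-\delta)\Sigma\preceq L^TL/m\preceq(1+\delta)\Sigma,\qquad (1-\delta)\Sigma\preceq RR^T/n\preceq(1+\delta)\Sigma.\tag{13}$$

In particular, both factors have rank $r$ when $\delta<1$.

### 4.2. A Slow Direction

The slow direction adds a nearly constant positive offset to one column of $L$ and to the matching row of $R$. Each of the other components compensates by an amount of order $1/r$, using only its positive entries.

**Lemma 6.** *Suppose $r\to\infty$ and $\delta\le1/2$. For every $\varepsilon>0$, the probability that $r\sigma^2\le c_\xi(1-\delta)^{-2}+\varepsilon$ tends to one.*

**Proof.** Put $q=r-1$ and $\alpha=\chi/\gamma$. A bar denotes the average over the coordinates $2,\dots,r$, and $\operatorname{cov}(f,g)=\overline{fg}-\bar f\bar g$. Let $k$ be the number of positive entries among $\ell_2,\dots,\ell_r$. Put $P_j=q/k$ if $\ell_j>0$ and $P_j=0$ otherwise. Define each row of $x$ by

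$$x_1=\bar\ell,\qquad x_j=\frac{\alpha\ell_j-(\ell_1+\alpha\bar\ell)P_j}{q}\quad(j\ge2).$$

Define $k'$, $P'$ and each column of $y$ from $\rho$ in the same way. Both directions are admissible.

The event that $k=0$ or $k'=0$ has exponentially small probability and is negligible in the moment calculations below. Outside this event, $\bar P=\bar P'=1$. An entry of $xR$ then equals

$$\bar\ell\rho_1-\ell_1\bar\rho+\alpha\operatorname{cov}(\ell,\rho)-(\ell_1+\alpha\bar\ell)\operatorname{cov}(P,\rho).\tag{14}$$

The first two terms cancel against those of $Ly$. An entry of $xR+Ly$ is therefore

$$z=2\alpha\operatorname{cov}(\ell,\rho)-(\ell_1+\alpha\bar\ell)\operatorname{cov}(P,\rho)-(\rho_1+\alpha\bar\rho)\operatorname{cov}(P',\ell).$$

In every fixed moment, $\bar\ell-1=O(q^{-1/2})$ and $q/k\to1/(1-p)$. The latter holds because $k\ge(1-p)q/2$ except with exponentially small probability. Normalized sums of independent centered copies of the variables below also have bounded moments. Hence, in $L^4$,

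$$\sqrt q\,z=q^{-1/2}\sum_{j\ge2}\zeta_j+o(1),\qquad \zeta_j=2\alpha\tilde\ell_j\tilde\rho_j-(\ell_1+\alpha)\tilde P_j\tilde\rho_j-(\rho_1+\alpha)\tilde P_j'\tilde\ell_j.$$

Here $\tilde\ell_j=\ell_j-1$ and $\tilde P_j=\mathbf1_{\{\ell_j>0\}}/(1-p)-1$, and similarly for $\rho$.

Given $(\ell_1,\rho_1)$, the $\zeta_j$ are independent and centered. Using $\mathbb E\tilde P_j^2=\mathbb E\tilde P_j\tilde\ell_j=\kappa$ and $1+\alpha=2/\gamma$, we find

$$\mathbb E\zeta_j^2=4\alpha^2v^2+2\kappa v\big(v+(1+\alpha)^2\big)+2\kappa^2(1+\alpha)^2-8\alpha(1+\alpha)\kappa v=2vc_\xi.$$

Entries that share neither a row nor a column are independent. The average of $qz^2$ over all entries thus has variance $O(1/m+1/n)$, and

$$\frac r{mn}\|xR+Ly\|^2\to2vc_\xi\quad\text{in probability}.\tag{15}$$

The entry (14) differs from $\rho_1-\ell_1$ by $o(1)$ in $L^2$. The function $\rho_1-\ell_1$ has second moment $2v$ and is orthogonal to every $\ell_j\rho_j$, by symmetry. On sums of products of affine functions of $\ell$ and of $\rho$, the empirical Gram matrix is a Kronecker product. By (12), the empirical norm on this space is at least $1-\delta$ times the $L^2$ norm. Markov's inequality now gives

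$$\operatorname{dist}(xR,\mathcal G)/\sqrt{mn}\ge(1-\delta)\sqrt{2v}-o(1)$$

in probability. Combine this with (15) and Lemma 2. □

### 4.3. A Matching Bound for All Directions

Assume (12) with $\delta\le1/2$. Fix admissible $x,y$ and put $\Delta=\|xR+Ly\|/\sqrt{mn}$. Write

$$x=LE+x',\qquad L^Tx'=0,\qquad y=-ER+y'.$$

Replacing $(x,y)$ by $(x-LD,y+DR)$ preserves admissibility, $\Delta$ and $\operatorname{dist}(xR,\mathcal G)$. We may therefore assume that $E$ has zero diagonal. By orthogonality,

$$mn\Delta^2=\|x'R\|^2+\|Ly'\|^2.\tag{16}$$

Define

$$\varphi_j(\ell)=-\sum_i\ell_iE_{ij},\qquad \psi_i(\rho)=\sum_jE_{ij}\rho_j,\qquad A_j=-\mathbb E\varphi_j,\qquad B_i=-\mathbb E\psi_i.$$

The $A_j$ are the column sums of $E$, and the $-B_i$ are its row sums. Thus

$$\sum_j(A_j+B_j)=0,\qquad \|\varphi_j\|_2^2=v\sum_iE_{ij}^2+A_j^2,\qquad \|\psi_i\|_2^2=v\sum_jE_{ij}^2+B_i^2.\tag{17}$$

Admissibility says that $x_j'\ge\varphi_j(\ell)$ in each row with $\ell_j=0$, and $y_i'\ge\psi_i(\rho)$ in each column with $\rho_i=0$. By (13) and (16),

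$$\sum_j\hat{\mathbb E}[\iota_j(\varphi_j)_+^2]+\sum_i\hat{\mathbb E}[\iota_i(\psi_i)_+^2]\le2\Delta^2/v.\tag{18}$$

For $z\in\mathbb R^r$, put $M=E-\operatorname{diag}z$ and $N(z)=\operatorname{tr}(M^T\Sigma M\Sigma)$. Expanding the trace and using (13), we obtain

$$N(z)=v^2(\|E\|^2+\|z\|^2)+v(\|A-z\|^2+\|B+z\|^2)+\Big(\sum_j(A_j-z_j)\Big)^2,$$

$$\operatorname{dist}(xR,\mathcal G)/\sqrt{mn}\le\Delta+(1+\delta)\sqrt{N(z)}.\tag{19}$$

**Lemma 7.** *If (12) holds with $\delta\le c$, then*

$$S:=\sum_j(\|\varphi_j\|_2+\|\psi_j\|_2)\le C\sqrt r\,\Delta,$$

*and consequently $\sigma^2\ge c/r$.*

**Proof.** Since $E$ has zero diagonal, $\varphi_j$ and $\psi_j$ are independent of their indicators $\iota_j$. Write $\varphi_+=(|\varphi|+\varphi)/2$. When we sum over all $2r$ functions, the means cancel by (17). Hence (11) and (12) give

$$\sum_j\hat{\mathbb E}[\iota_j(\varphi_j)_+]+\sum_i\hat{\mathbb E}[\iota_i(\psi_i)_+]\ge\frac p2\sum_j(\mathbb E|\varphi_j|+\mathbb E|\psi_j|)-\delta S\ge cS.$$

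By (18) and the Cauchy–Schwarz inequality, the left side is at most $C\sqrt r\,\Delta$. Finally, $N(0)\le CS^2$ by (17). Apply (19) and Lemma 2. □

**Remark 1.** Suppose $x$ and $y$ are required to vanish on the zeros of $L$ and $R$. Then (18) holds without the positive parts. For $\delta\le p/2$, (12) gives $\sum_j(\|\varphi_j\|_2^2+\|\psi_j\|_2^2)\le C\Delta^2$, and so $N(A)\le C\Delta^2$. The analogue of $\sigma$ is then bounded below independently of $r$. An analysis on the fixed zero pattern therefore misses the slowdown.

To obtain the sharp constant, we need a scalar inequality. Put

$$G(a,b)=a^2+b^2-\frac{(a-b)^2}{v+2}.$$

**Lemma 8.** *For $a,b\ge0$, there are $h,u,u'$ with $0\le u,u'\le h\le a+b$ such that*

$$2h(a+b)-\gamma h^2+v(2ua-u^2+2u'b-u'^2)\ge(v+2/\gamma)G(a,b).$$

**Proof.** By symmetry, assume $a\ge b$. Take $u'=b$ and put $h_0=(a+b)/\gamma\ge b$. The left side minus the right side equals

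$$\frac{v(\gamma-1)(a-b)^2}{\gamma(v+2)}-\gamma(h-h_0)^2-v(u-a)^2.$$

If $h_0\ge a$, take $h=h_0$ and $u=a$. Otherwise, take $u=h=(va+\gamma h_0)/(v+\gamma)\in[b,a]$. The two subtracted terms then sum to

$$\frac{v((\gamma-1)a-b)^2}{\gamma(v+\gamma)}.$$

The claim follows from $0<(\gamma-1)a-b\le(\gamma-1)(a-b)$ and $(\gamma-1)(v+2)\le v+\gamma$. □

**Lemma 9.** *Suppose $\xi$ is unbounded. Along any sequence of instances satisfying (12) with $r\to\infty$ and $\delta\to0$, we have $\liminf r\sigma^2\ge c_\xi$.*

**Proof.** By Lemmas 2 and 7, it suffices to consider admissible pairs with $r\Delta^2=1$ and to prove $\operatorname{dist}(xR,\mathcal G)^2/(mn)\le1/c_\xi+o(1)$. For such pairs, $S\le C$.

Fix $\eta>0$ and let $T=\{j:\|\varphi_j\|_2+\|\psi_j\|_2>\eta\}$. This set has at most $C/\eta$ elements. All $o(1)$ terms below are uniform in the pair for fixed $\eta$.

*Step 1: The distance is carried by $T$.* By (12) and (18),

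$$\max_j\{\mathbb E(\varphi_j)_+,\ \mathbb E(\psi_j)_+\}\le C(\Delta+\delta)=o(1).\tag{20}$$

In particular, $A_j,B_j\ge-o(1)$. If $E_{ij}\ge\varepsilon$ for a fixed $\varepsilon>0$, Jensen's inequality conditional on $\rho_j$ gives

$$\mathbb E(\psi_i)_+\ge\mathbb E\big(E_{ij}(\xi-1)-B_i\big)_+\ge\mathbb E\big(\varepsilon(\xi-1)-C\big)_+.$$

The last quantity is a positive constant because $\xi$ is unbounded, which contradicts (20). The same argument with $\varphi_j$ excludes $E_{ij}\le-\varepsilon$. Hence $\max_{i,j}|E_{ij}|=o(1)$.

By (17), the rows and columns outside $T$ contribute at most $C\eta$ to $\|E\|^2+\|A\|^2+\|B\|^2$. The block $T\times T$ contributes $o(1)$ to $\|E\|^2$.

For $j\in T$, put $a_j=(A_j)_+$, $b_j=(B_j)_+$ and $z_j=(a_j-b_j)/(v+2)$. Put $z_j=0$ elsewhere. Then add a common number of size $O(1/r)$ to all $z_j$, so that $\sum_j(A_j-z_j)=0$. This gives

$$N(z)\le v\sum_{j\in T}G(a_j,b_j)+C\eta+o(1).\tag{21}$$

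*Step 2: Testing the constraints outside $T$.* For $j\in T$, choose $h_j,u_j,u_j'$ for $(a_j,b_j)$ by Lemma 8. Put $h=\sum_{j\in T}h_j$ and

$$U(\rho)=h+\sum_{j\in T}u_j(\rho_j-1),\qquad U'(\ell)=h+\sum_{j\in T}u_j'(\ell_j-1).$$

Both functions are nonnegative and have bounded $L^2$ norm. Define

$$J=\frac1p\sum_{j\notin T}\Big(\hat{\mathbb E}[U'\iota_j\varphi_j]+\hat{\mathbb E}[U\iota_j\psi_j]\Big).$$

By (12), replacing the empirical averages by expectations changes $J$ by $O(\delta S)$. For $j\notin T$, independence gives

$$\frac1p\mathbb E[U\iota_j\psi_j]=-hB_j+v\sum_{k\in T}u_kE_{jk},\qquad \frac1p\mathbb E[U'\iota_j\varphi_j]=-hA_j-v\sum_{k\in T}u_k'E_{kj}.$$

Sum over $j\notin T$, and use (17) and the smallness of the block $T\times T$. We obtain

$$J=h\sum_{k\in T}(a_k+b_k)+v\sum_{k\in T}(u_ka_k+u_k'b_k)+o(1).\tag{22}$$

*Step 3: Bounding $J$ by the residual.* For $w,g\in\mathbb R^r$ and $w_0\in\mathbb R$, the Cauchy–Schwarz inequality gives

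$$w^Tg\le\big(\|w-w_0\mathbf1\|^2/v+w_0^2\big)^{1/2}(g^T\Sigma g)^{1/2}.\tag{23}$$

For each row of $x'$, take

$$w_j=U'\iota_j/p+h\ell_j/v\quad(j\notin T),\qquad w_j=0\quad(j\in T),\qquad w_0=U'+h/v.$$

The terms $h\ell_j/v$ do not contribute to $\hat{\mathbb E}[w^Tx']$, because $L^Tx'=0$. By admissibility and $U'\ge0$, this average is at least the part of $J$ involving the $\varphi_j$. For $j\notin T$,

$$\mathbb E(w_j-w_0)^2=\mathbb E\big(U'(\iota_j/p-1)+h(\ell_j-1)/v\big)^2=\frac{\mathbb EU'^2-\chi h^2}{\kappa}.$$

This square is a linear combination of terms covered by (12). The indices in $T$ and the term $w_0^2$ contribute only $o(r)$ in total. Therefore

$$\hat{\mathbb E}\big[\|w-w_0\mathbf1\|^2/v+w_0^2\big]\le\frac r{\kappa v}\big(\mathbb EU'^2-\chi h^2+o(1)\big).$$

For each column of $y'$, take $w_j=U\iota_j/p$ outside $T$, $w_j=0$ on $T$, and $w_0=U$. Then $\hat{\mathbb E}[w^Ty']$ is at least the part of $J$ involving the $\psi_j$. The corresponding bound is $r(\mathbb EU^2+o(1))/(\kappa v)$.

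Average (23), add the two estimates, and apply the Cauchy–Schwarz inequality with (13) and (16). Since $r\Delta^2=1$,

$$J\le\sqrt{\frac{F}{\kappa v}}+o(1),\qquad F=\mathbb EU^2+\mathbb EU'^2-\chi h^2=\gamma h^2+v\sum_{k\in T}(u_k^2+u_k'^2).$$

Hence $2J-F\le1/(\kappa v)+o(1)$.

*Step 4: Conclusion.* Expand $2J-F$ using (22). The cross terms are $h_j(2(a_k+b_k)-\gamma h_k)$ for $j\ne k$, and they are nonnegative. Lemma 8 bounds the remaining terms, so

$$(v+2/\gamma)\sum_{k\in T}G(a_k,b_k)\le\frac1{\kappa v}+o(1).$$

By (21), $N(z)\le1/c_\xi+C\eta+o(1)$. Apply (19) and let $\eta\to0$. □

### 4.4. The Rate and the Choice of the Relaxation Factor

Lemmas 5, 6, 7 and 9 give our main result.

**Theorem 4.** *Let the entries of $L$ and $R$ be independent copies of a fixed nonnegative sub-Gaussian variable $\xi$ with $0<\mathbb P(\xi=0)<1$. There are $c_1,C_1>0$, depending only on the law of $\xi$, such that the following holds as $r\to\infty$.*

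(i) *If $m,n\ge C_1r$, then with probability tending to one, $L$ and $R$ have rank $r$ and $c_1\le r\sigma^2\le C_1$.*

(ii) *If $\xi$ is unbounded and $\min(m,n)/r\to\infty$, then $r\sigma^2\to c_\xi$ in probability, where $c_\xi$ is given by (10) after normalizing $\mathbb E\xi=1$.*

Together with Section 3, it answers the three questions of the introduction near the solution.

**Theorem 5.** *Under the assumptions of Theorem 4(i), let $\mathcal B$ be the set of nonnegative pairs with*

$$\|W-L\|\le cr^{-5}\|L\|,\qquad \|H-R\|\le cr^{-5}\|R\|.$$

*With probability tending to one, the following statements hold.*

(i) *ANLS converges to $(L,R)$, up to scaling, from every point of $\mathcal B$. Its worst-case factor per sweep is*

$$\sup_{(W_0,H_0)\in\mathcal B}\ \limsup_{k\to\infty}d_{2k}^{1/k}=1-\sigma^2=1-\Theta(1/r).$$

*Under the assumptions of Theorem 4(ii), this factor is $1-(c_\xi+o(1))/r$.*

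(ii) *Let $\sqrt{c_1/r}\le\sigma_0\le\sigma$ and $s=2/(1+\sigma_0)$. From every point of $\mathcal B$, Algorithm 1 converges with factor at most $(1-\sigma_0)/(1+\sigma_0)$ per sweep. For $0<\varepsilon<1$, it reaches error $\varepsilon d_0$ within $C\sqrt r\log(r/\varepsilon)$ sweeps.*

(iii) *There are points of $\mathcal B$ arbitrarily close to $(L,R)$ from which every alternating sequence with $f(W_k,H_k)\le f(W_0,H_0)$ needs at least $c\sqrt r$ steps to reach an error below $d_0/6$. From these points, Algorithm 1 with any $s\in(0,2)$ needs at least $c(2-s)r$ half-steps.*

**Proof.** By (13), $\nu\ge c\sqrt{mn}$, $\|L\|^2\le Cmr$ and $\|R\|^2\le Cnr$. Relative errors of at most $\epsilon$ in both factors therefore give $d_0\le C\epsilon r\nu$. Since $\sigma_0^8\ge c_1^4r^{-4}$, Theorem 1 applies on $\mathcal B$ when $c$ is small. Parts (i) and (ii) follow from Theorems 1, 2 and 4. Part (iii) follows from Theorem 3 with $K=1$ and with $\theta=(2-s)/s$, using (3). □

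**Remark 2.** For entries generated by `max(0,randn)`, we have $p=1/2$, $\kappa=1$ and $v=\pi-1$. Thus $c_\xi=\pi+1/(2\pi-3)$. The asymptotic formula $s=2/(1+\sqrt{c_\xi/r})$ gives about $1.57$, $1.66$ and $1.70$ for $r=45$, $80$ and $110$. These values are close to the empirical choice in [6]. However, Table 1 of [6] reports relative residuals near $0.45$, so those particular runs did not end at exact factorizations and are not covered by our theorems.

## 5. Conclusions

Near a random exact factorization with a fixed fraction of zeros and $m,n\ge Cr$, the worst-case number of ANLS sweeps per digit grows linearly with the rank. For unbounded sub-Gaussian entries and $\min(m,n)/r\to\infty$, we have found the leading constant. A fixed relaxation factor leaves the linear growth unchanged. A factor $2-\Theta(r^{-1/2})$ reduces the error by a fixed amount in $O(\sqrt r\log r)$ sweeps, which is optimal up to the logarithm among alternating methods that stay in the initial level set.

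We have not treated noisy data or convergence from a random starting point. The leading constant also remains open when $m/r$ or $n/r$ stays bounded, and when the entries are bounded.
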